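# GLOBAL OPTIMALITY IN OPTIMAL CONTROL OF THE OBSTACLE PROBLEM FOR A CLASS OF $H^1$-TRACKING COSTS AND FOR CONCAVE INCREASING COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control of the obstacle problem is studied for the cost $\frac\gamma2\|y-y_d\|^2+\frac\delta2a(y-y_d,y-y_d)+\frac\alpha2\|u-u_d\|^2$, where $a$ is the symmetric form of the variational inequality. It is assumed that $\delta^2\ge4\alpha\gamma$ and that an explicit combination of the data has one sign. For one sign the problem is strongly convex after a change of variables. For the other it can have non-global local minimizers, but it is submodular. In that case we prove a pointwise condition that is necessary and sufficient for global optimality. We also obtain uniqueness and global quadratic growth in $L^1$ for almost every member of a one-parameter family of data. A randomized method reaches the global minimum up to an expected error $\varepsilon$ with $O(\varepsilon^{-3})$ state and adjoint solves. These results hold in every dimension, with no hypothesis on the contact set. They also hold for concave nondecreasing state costs with bounded, possibly integer, controls. For discrete problems, dropping either assumption on the quadratic cost leads to NP-hardness.

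**Mathematics Subject Classification.** 49K20, 49J40, 90C26, 90C33.

**Keywords and phrases.** Variational inequalities, optimal control, global optimality conditions, submodularity, complexity.

## 1. Introduction, problem statement, change of variables

The subject of this paper is the problem

$$\begin{cases}\min\ J(y,u)\quad\text{over }u\in L^2(\Omega)\text{ and }y\in K\text{ with}\\ a(y,\phi-y)\ge(u,\phi-y)\quad\text{for all }\phi\in K,\end{cases}\tag{P}$$

where $K=\{\phi\in H_0^1(\Omega):\phi\le\psi\}$ and $a$ is a symmetric elliptic form with operator $A$. Our main example is

$$J(y,u)=\frac\gamma2\|y-y_d\|^2+\frac\delta2\,a(y-y_d,y-y_d)+\frac\alpha2\|u-u_d\|^2, \tag{1.1}$$

with $\alpha>0$, $\gamma,\delta\ge0$ and $\gamma+\delta>0$. Norms and scalar products without index are those of $L^2(\Omega)$.

Problem (P) is nonsmooth and in general nonconvex. We ask when its global solutions can nevertheless be recognized and computed. Suppose that

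$$\delta^2\ge4\alpha\gamma, \tag{1.2}$$

and let $\kappa\ge\kappa'\ge0$ be the roots of $\alpha r^2-\delta r+\gamma$. We shall use

$$v=u+\kappa y \tag{1.3}$$

as the unknown. The structure of (P) in this variable depends on the sign of

$$\xi=\alpha\kappa\,(u_d-Ay_d)+\alpha\kappa'A(\psi-y_d)+\gamma\,(\psi-y_d). \tag{1.4}$$

For tracking in the energy norm ($\gamma=0$, $\delta=1$), condition (1.2) holds for every $\alpha$, and $\xi=u_d-Ay_d$. The two signs then mean that the target is a subsolution or a supersolution for the load $u_d$, and the obstacle is arbitrary.

We now outline the paper and its relation to earlier work. Section 2 deals with optimality conditions. Kunisch and Wachsmuth [10] proved local quadratic growth from a second order condition and sign conditions on the dual variables. In particular, they require the adjoint state $p^*$ to be nonnegative near the contact set. Ahmad Ali, Deckelnick and Hinze [1] and Christof and Wachsmuth [5] allow small negative parts and obtain sufficient conditions for global optimality. Global results under assumptions on the data alone rest on convexity. Mignot [12] treats $L^2$-tracking with $y_d\ge\psi$, and [5] treats $u_d=0$ and $A\psi\ge0$, in our sign convention.

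For $\xi\le0$ we find a further convex case (Theorem 2.3). For $\xi\ge0$ there can be non-global strict local minimizers, and if $\gamma=0$ then $p^*\le0$. We show that the reduced functional is then submodular in $v$. This leads to a pointwise minimum principle that is *necessary and sufficient* for global optimality (Theorem 2.6). The same argument applies to concave nondecreasing state costs with control bounds and general pointwise control costs.

Section 3 concerns quadratic growth for these two nonconvex classes. Along a one-parameter family of data, the solution is unique except at countably many parameters. Global quadratic growth in $L^1(\Omega)$ holds at almost every parameter. No second order condition, strict complementarity or regularity of the free boundary is assumed.

In Section 4 we turn the proof of the minimum principle into a method. With exact solves, it reaches the global minimum up to an expected error $\varepsilon$ after $O((1+\Lambda/\varepsilon)^3)$ state and adjoint solves. For energy tracking,
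$$\Lambda\le\alpha^{-1}\|A^{-1}u_d-y_d\|^2,$$
whatever the obstacle and the dimension. A deterministic variant has exponent $4$ and provides a guaranteed lower bound. The same results hold for discrete problems with a Stieltjes matrix. For those we show that (1.2) is the exact threshold: for each fixed rational triple with $\delta^2<4\alpha\gamma$ the problem is NP-hard, even with favorable signs. In particular, pure $L^2$-tracking ($\delta=0$) is not covered by our positive results.

Several tools come from finite-dimensional optimization. Minorants built from chains go back to Edmonds [6] and Lovász [11], and were extended to continuous variables by Bach [3]. The complexity bounds in [2,3] grow with the number of variables. Monotone dependence of minimizers on parameters is due to Topkis [15]. Lemma 2.9 is a version of the perturbed leader argument [9], see also [8]. Submodularity of the solution of a finite complementarity problem has been used for financial networks [4]. Finally, (1.2) is the condition for $\alpha A^2+\delta A+\gamma$ to have real factors, which is familiar from fourth order equations [13].

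**Standing assumptions**

(i) One of the following settings is given.

- *Continuous setting.* The set $\Omega\subset\mathbb R^n$, $n\ge1$, is bounded and open, $H=H_0^1(\Omega)$, and $a(y,z)=\int_\Omega\big(\sum a_{ij}\partial_iy\,\partial_jz+a_0yz\big)$. The coefficients are bounded and measurable, $(a_{ij})$ is symmetric and uniformly elliptic, and $a_0\ge0$.
- *Discrete setting.* The set $\Omega$ is finite and carries the counting measure, and $H=\mathbb R^\Omega$ replaces $H_0^1(\Omega)$. The matrix $A$ is a Stieltjes matrix, *i.e.* symmetric and positive definite with nonpositive off-diagonal entries.

In both settings $H$ is compactly embedded in $L^2(\Omega)$, the lattice operations $\wedge,\vee$ are continuous on $H$, and

$$a(\phi^+,\phi^-)\le0\quad\text{for all }\phi\in H. \tag{1.5}$$

(ii) The obstacle $\psi:\Omega\to(-\infty,\infty]$ is measurable and $K\neq\emptyset$.

(iii) In (1.1), $y_d\in H$ and $u_d\in L^2(\Omega)$. If $\gamma>0$, then $\psi\in H$. If $\gamma=0$, then $\kappa'=0$, and terms with a factor $\gamma$ or $\kappa'$ are omitted.

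## 2. Necessary and sufficient conditions for global optimality

We begin with the variational inequality. For $r\ge0$ put $b=a+r(\cdot,\cdot)$ and $R_r=(A+r)^{-1}$. Let $Y_r(v)$ be the solution of

$$E_r(v)=\min_{y\in K}\ \tfrac12b(y,y)-(v,y).$$

Then $y=Y_0(u)$ if and only if $y=Y_r(u+ry)$. Hence $u\mapsto u+rY_0(u)$ is a homeomorphism of $L^2(\Omega)$, with inverse $v\mapsto v-rY_r(v)$.

For $y\in K$ let $H(y)$ be the closure in $H$ of the set of all $\phi\in H$ with $|\phi|\le C(\psi-y)$ for some $C>0$. For continuous $y$ and $\psi$ this is $H_0^1(\{y<\psi\})$. Given $\zeta\in H^*$, we define the adjoint state $\pi=\pi_r(y,\zeta)\in H(y)$ by

$$b(\pi,\phi)=\langle\zeta,\phi\rangle\quad\text{for all }\phi\in H(y). \tag{2.1}$$

**Lemma 2.1.** *Let $\zeta\ge0$, $y,y'\in K$ and $v,v'\in L^2(\Omega)$. Then:*

(i) $0\le\pi_r(y,\zeta)\le R_r\zeta$.

(ii) *If $y\le y'$ and $\zeta\ge\zeta'\ge0$, then $\pi_r(y,\zeta)\ge\pi_r(y',\zeta')$.*

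(iii) $\langle\zeta,Y_r(v')-Y_r(v)\rangle\le(\pi_r(Y_r(v),\zeta),v'-v)$.

(iv) $Y_r(v')-Y_r(v)\le R_r(v'-v)^+$. *In particular, $Y_r$ is order preserving.*

*Proof.* If $\phi\in H(y)$, $\varphi\in H$ and $0\le\varphi\le|\phi|$, then $\varphi\in H(y)$. Indeed, if $\phi_k\to\phi$ with $|\phi_k|\le C_k(\psi-y)$, then $\varphi\wedge|\phi_k|\to\varphi$. Testing (2.1) with $\pi^-$ and using (1.5) therefore gives $\pi\ge0$. In the same way one sees that $R_r$ preserves positivity.

Next we show that $\sigma:=\zeta-(A+r)\pi\ge0$. Take $0\le\varphi\in H$ and $\epsilon>0$, and set $\chi=(\varphi-\pi/\epsilon)^+$. By (1.5), $b(\varphi-\pi/\epsilon,\chi)\ge b(\chi,\chi)$, so that
$$b(\pi,\chi)\le\epsilon\big(b(\varphi,\chi)-b(\chi,\chi)\big)\le\tfrac\epsilon4b(\varphi,\varphi).$$
Since $\varphi-\chi=\varphi\wedge(\pi/\epsilon)\in H(y)$, we get
$$\langle\zeta,\varphi\rangle\ge\langle\zeta,\varphi-\chi\rangle=b(\pi,\varphi-\chi)\ge b(\pi,\varphi)-\tfrac\epsilon4b(\varphi,\varphi).$$
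Thus $\sigma\ge0$, and (i) follows.

For (ii) write $\pi'=\pi_r(y',\zeta')$. The function $\chi=(\pi'-\pi)^+\le\pi'$ lies in $H(y')\subset H(y)$. Hence $b(\chi,\chi)\le b(\pi'-\pi,\chi)=\langle\zeta'-\zeta,\chi\rangle\le0$.

For (iii) let $y=Y_r(v)$, $y'=Y_r(v')$ and $z=y'-y$. The variational inequalities give $b(y,\pi)=(v,\pi)$, because $\pi\in H(y)$, and $b(y',\pi)\le(v',\pi)$, because $\pi\ge0$. Moreover $z^+\le\psi-y$, so $\langle\sigma,z^+\rangle=0$. Consequently
$$\langle\zeta,z\rangle=b(\pi,z)-\langle\sigma,z^-\rangle\le(\pi,v'-v).$$
By (i), the right-hand side is at most $\langle\zeta,R_r(v'-v)^+\rangle$. As $\zeta\ge0$ is arbitrary, this proves (iv). □

### 2.1. Structure of the reduced functional

**Proposition 2.2.** *Let $J$ be given by (1.1), and let (1.2) hold. Set $v_d=u_d+\kappa'\psi$ and $\eta=\alpha(\kappa-\kappa')\ge0$. If $y=Y_0(u)$ and $v=u+\kappa y$, then*

$$J(y,u)=\frac\alpha2\|v-v_d\|^2+\eta E_\kappa(v)+\langle\xi,Y_\kappa(v)\rangle+\mathrm{const}. \tag{2.2}$$

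*Proof.* We have $y=Y_\kappa(v)$, $\delta=\alpha(\kappa+\kappa')$ and $\gamma=\alpha\kappa\kappa'$. Insert $u=v-\kappa y$ in (1.1) and use $\gamma+\alpha\kappa^2=\delta\kappa$. With $b=a+\kappa(\cdot,\cdot)$, this gives, up to a constant,
$$J=\frac\alpha2\|v-u_d\|^2+\frac\delta2b(y,y)-\alpha\kappa(v,y)+\langle\alpha\kappa u_d-\delta Ay_d-\gamma y_d,y\rangle .$$
The two middle terms add up to $\eta E_\kappa(v)+\alpha\kappa'\big(b(y,y)-(v,y)\big)$. If $\kappa'>0$, then $\psi$ and $2y-\psi$ belong to $K$. Testing the variational inequality with both yields $b(y,y)-(v,y)=b(y,\psi)-(v,\psi)$. Collecting terms proves (2.2). □

This settles the case $\xi\le0$. Let $\lambda_1>0$ be the smallest eigenvalue of $A$.

**Theorem 2.3.** *Let $J$ be given by (1.1), let (1.2) hold, and let $\xi\le0$. Then (P) has exactly one local solution $(y^*,u^*)$, and*
$$J(Y_0(u),u)\ge J(y^*,u^*)+\frac\alpha2\,\frac{\lambda_1+\kappa'}{\lambda_1+\kappa}\,\|u-u^*\|^2\quad\text{for all }u\in L^2(\Omega).$$

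*Proof.* Let $y=Y_\kappa(v)$ and $z=Y_\kappa(v+k)-y$. The variational inequality for $y$ gives
$$E_\kappa(v+k)-E_\kappa(v)+(y,k)\ge\tfrac12b(z,z)-(k,z)\ge-\frac{\|k\|^2}{2(\lambda_1+\kappa)}.$$
By Lemma 2.1 (iii) with $\zeta=-\xi$, the third term in (2.2) is convex. Hence (2.2) is continuous and strongly convex with modulus
$$\alpha-\frac{\eta}{\lambda_1+\kappa}=\alpha\,\frac{\lambda_1+\kappa'}{\lambda_1+\kappa}.$$
Finally, $\kappa\|z\|^2\le b(z,z)\le(k,z)$ implies $\|k-\kappa z\|\le\|k\|$. So the distance of two controls is at most that of the corresponding $v$. □

From now on we consider the following two classes.

**Assumption 1.** *The cost is (1.1), inequality (1.2) holds, and $\xi\ge0$.*

**Assumption 2.** *The cost is $J(y,u)=\int_\Omega G(x,y)+j(x,u)\,\mathrm dx$, and the controls are restricted by $v_-\le u\le v_+$ with $v_\pm\in L^2(\Omega)$. Moreover:*

(i) *$G$ is measurable in $x$, and concave, nondecreasing and $C^1$ in $y$. The function $G(\cdot,0)$ is integrable, and $G_y$ is bounded by a function in $L^2(\Omega)$.*

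(ii) *$j$ is a normal integrand with values in $(-\infty,\infty]$. It is bounded below by an integrable function, and $J$ is finite for some admissible control.*

No convexity of $j$ is required, so that sparsity terms and integer constraints are allowed. Under Assumption 2 we set $\kappa=0$, hence $v=u$. In both cases the reduced functional has the form

$$F(v)=\int_\Omega j(x,v(x))\,\mathrm dx+\Phi(v).$$

With $y=Y_\kappa(v)$, we define $\Phi$ and a mapping $P:L^2(\Omega)\to H$ as follows.

- Under Assumption 1, $j(x,s)=\frac\alpha2(s-v_d(x))^2$, the function $\Phi$ is the rest of (2.2), and $P(v)=\pi_\kappa(y,\xi)-\eta y$.
- Under Assumption 2, $\Phi(v)=\int_\Omega G(x,y)\,\mathrm dx$ and $P(v)=\pi_0(y,G_y(\cdot,y))$.

One evaluation of $P$ consists of one obstacle problem and one linear problem on its inactive set.

**Lemma 2.4.** *Let Assumption 1 or 2 hold.*

(i) *If $v\le v'$, then $P(v)\ge P(v')$ and*
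$$\Phi(v')-\Phi(v)=\int_0^1\big(P(v+\omega(v'-v)),v'-v\big)\,\mathrm d\omega. \tag{2.3}$$

(ii) *$F$ is submodular:*
$$F(v\vee v')+F(v\wedge v')\le F(v)+F(v'). \tag{2.4}$$

(iii) *Problem (P) has a global solution.*

(iv) *Under Assumption 1 put $w_+=v_d$, $w_-=v_d-R_\kappa\xi/\alpha$ and $v_\pm=w_\pm+(\kappa-\kappa')Y_{\kappa'}(w_\pm)$. Then every local minimizer of $F$ satisfies $v_-\le v\le v_+$, and*
$$0\le P(v_-)-P(v_+)\le\alpha(v_+-v_-)\le R_{\kappa'}\xi. \tag{2.5}$$

*Proof.* Monotonicity of $P$ follows from Lemma 2.1 (ii) and (iv). Under Assumption 2 we also use that $G_y$ is nonincreasing in $y$. Next we have
$$\Phi(v')\le\Phi(v)+(P(v),v'-v)\quad\text{for all }v,v'\in L^2(\Omega). \tag{2.6}$$
This follows from Lemma 2.1 (iii), combined with $E_\kappa(v')\le E_\kappa(v)-(Y_\kappa(v),v'-v)$ or with the concavity of $G$. Thus $\Phi$ is concave with supergradient $P$, which gives (2.3).

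Apply (2.3) to the pairs $v'\le v\vee v'$ and $v\wedge v'\le v$. Both have the increment $(v-v')^+$, and $P$ is smaller along the first segment. So $\Phi$ satisfies (2.4). The integral of $j$ satisfies it with equality.

Under Assumption 1, existence follows by the direct method. Under Assumption 2 let $v_k$ be a minimizing sequence. The $P(v_k)$ are bounded in $H$, so we may suppose that they converge in $L^2(\Omega)$ to some $P_\infty$. Let $v(x)$ be the smallest minimizer of $j(x,s)+P_\infty(x)s$ on $[v_-(x),v_+(x)]$. Such selections are measurable, see [14], Theorem 14.37. By (2.6), $F(v)\le F(v_k)+o(1)$, so $v$ is optimal.

For (iv) let $v$ be a local minimizer and $y=Y_\kappa(v)$. By (2.6), $F$ is touched from above at $v$ by a quadratic function, whose gradient $\alpha(v-v_d)+P(v)$ must vanish. This means that
$$w:=v-(\kappa-\kappa')y=v_d-\pi_\kappa(y,\xi)/\alpha,$$
and so $w_-\le w\le w_+$. Since $y=Y_{\kappa'}(w)$, we obtain $v_-\le v\le v_+$.

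Finally let $z=Y_{\kappa'}(w_+)-Y_{\kappa'}(w_-)$, which equals $Y_\kappa(v_+)-Y_\kappa(v_-)$. Lemma 2.1 and the resolvent identity give
$$P(v_-)-P(v_+)\le R_\kappa\xi+\eta z=\alpha(v_+-v_-)\le R_\kappa\xi+(\kappa-\kappa')R_{\kappa'}R_\kappa\xi=R_{\kappa'}\xi.\qquad□$$

In both cases it therefore suffices to minimize $F$ over the order interval $[v_-,v_+]$. We abbreviate

$$W=v_+-v_-,\qquad D=P(v_-)-P(v_+),\qquad\Lambda=(D,W). \tag{2.7}$$

Under Assumption 1, (2.5) gives $\Lambda\le\alpha^{-1}\|R_{\kappa'}\xi\|^2$.

**Remark 2.5.**

(i) Let Assumption 1 hold with $\gamma=0$. The preceding proof shows that the adjoint state $p^*=\alpha(u^*-u_d)$ of a local solution equals $-\pi_\kappa(y^*,\xi)\le0$. This is opposite to the sign assumed in [10].

(ii) Assumption 1 allows non-global local solutions. In the continuous setting take $\gamma=0$, $\delta=1$, $\psi=0$, $u_d=1$ and $y_d=-\tau\phi$, where $\phi=A^{-1}1$ and $\tau>0$. Then $\xi=1+\tau$, and $u=1$ has the state $0$.

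For $u=1+h$ and $w=-Y_0(u)\ge0$, complementarity gives $a(w,w)+\int w=-(h,w)$. Let $h_1=|h|\chi_{\{|h|>1/2\}}$. Then $a(w,w)+\frac12\int w\le(h_1,w)$, and so $\int w\le C\|h_1\|_{H^*}^2$. As $\|h\|\to0$, the measure of $\{h_1\ne0\}$ tends to zero. Hence $h_1/\|h\|\rightharpoonup0$ in $L^2(\Omega)$, and $\int w=o(\|h\|^2)$. The cost thus changes by
$$\tfrac12a(w,w)-\tau\textstyle\int w+\tfrac\alpha2\|h\|^2\ge(\tfrac\alpha2-o(1))\|h\|^2 .$$
So $u=1$ is a local solution with quadratic growth for every $\tau$. Its cost is $\frac{\tau^2}2\int\phi$, whereas $u=-\tau$ has the cost $\frac\alpha2(1+\tau)^2|\Omega|$. The latter is smaller if $\alpha|\Omega|<\int\phi$ and $\tau$ is large.

### 2.2. A global minimum principle

The condition below replaces the adjoint state at the candidate by an average of adjoint states along monotone paths through it.

A *chain* $\mathcal C$ is a finite family $v_-=v_0\le v_1\le\dots\le v_l=v_+$ in $L^2(\Omega)$. On the set $Q=\{(x,s):v_-(x)<s\le v_+(x)\}$ we define

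$$p_{\mathcal C}(x,s)=\bar P_i(x)\ \text{ if }v_{i-1}(x)<s\le v_i(x),\qquad\bar P_i=\int_0^1P\big((1-\omega)v_{i-1}+\omega v_i\big)\,\mathrm d\omega. \tag{2.8}$$

For $v^*\in[v_-,v_+]$ let $\mathcal P(v^*)$ be the closed convex hull in $L^1(Q)$ of all $p_{\mathcal C}$ with $v^*\in\mathcal C$. Its elements lie between $P(v_+)$ and $P(v_-)$, which are integrable on $Q$. Hence $\mathcal P(v^*)$ is weakly compact.

**Theorem 2.6.** *Let Assumption 1 or 2 hold. Let $(y^*,u^*)$ be admissible with finite cost, and put $v^*=u^*+\kappa y^*$. Then $(y^*,u^*)$ is a global solution of (P) if and only if $v^*\in[v_-,v_+]$ and there exists $p\in\mathcal P(v^*)$ with*

$$j(x,s)-j(x,v^*(x))+\int_{v^*(x)}^sp(x,\sigma)\,\mathrm d\sigma\ge0 \tag{2.9}$$

*for almost all $x\in\Omega$ and all $s\in[v_-(x),v_+(x)]$.*

**Remark 2.7.** If $p(x,\sigma)$ is replaced by $P(v^*)(x)$, then (2.9) becomes a minimum principle of the usual Pontryagin form. That condition also holds at the non-global solution in Remark 2.5 (ii).

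We prepare the proof with two lemmas.

**Lemma 2.8.** *For every chain $\mathcal C$ and every $v\in[v_-,v_+]$,*
$$\Phi(v)\ge\Phi(v_-)+\int_\Omega\int_{v_-(x)}^{v(x)}p_{\mathcal C}(x,s)\,\mathrm ds\,\mathrm dx ,$$
*with equality if $v\in\mathcal C$.*

*Proof.* The segment from $v\wedge v_{i-1}$ to $v\wedge v_i$ lies below the segment from $v_{i-1}$ to $v_i$. By Lemma 2.4 (i),
$$\Phi(v\wedge v_i)-\Phi(v\wedge v_{i-1})\ge(\bar P_i,\ v\wedge v_i-v\wedge v_{i-1}).$$
If $v\in\mathcal C$, then either the two segments coincide or the first is a point, so equality holds. Now sum over $i$. □

We next construct chains whose minorants are almost exact on average. Fix $m\in\mathbb N$. For $k=1,\dots,m^2$ carry out the following steps, in which the argument $x$ is suppressed.

**(S1)** For $i=1,\dots,m$ let $v_i^k$ be, pointwise, the smallest minimizer on $[v_-,v_+]$ of
$$M_i^k(s)=\sum_{l<k}\ell_l(s)+j(s)+\big(P(v_+)-iD\big)(s-v_-).$$
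Since $D\ge0$, these functions increase with $i$. Together with $v_0^k=v_-$ and $v_{m+1}^k=v_+$ they form a chain $\mathcal C^k$.

**(S2)** Choose a measurable $p_k$ on $Q$ with $P(v_+)\le p_k\le P(v_-)$, and set
$$\ell_k(s)=j(s)+\int_{v_-}^sp_k(\sigma)\,\mathrm d\sigma.$$

We write $\bar\ell=m^{-2}\sum_k\ell_k$.

**Lemma 2.9.** *For every choice of the $p_k$, almost everywhere in $\Omega$,*
$$\frac1{m^3}\sum_{k=1}^{m^2}\sum_{i=1}^m\ell_k(v_i^k)\le\min_{v_-\le s\le v_+}\bar\ell(s)+\frac{2DW}m. \tag{2.10}$$

*Proof.* Fix $x$, and put
$$\tilde j(s)=j(s)+P(v_+)(s-v_-),\qquad L_k(s)=\int_{v_-}^s(p_k-P(v_+))\,\mathrm d\sigma,\qquad N_i^k(s)=\sum_{l\le k}\ell_l(s)-iD(s-v_-).$$
Then $\ell_k=\tilde j+L_k$, $M_i^k=N_i^{k-1}+\tilde j$ and $N_i^k=M_i^k+L_k$. The function $L_k$ vanishes at $v_-$, and its slope lies in $[0,D]$. We claim that
$$\min N_i^k\ge\min M_i^k+L_k(v_{i-1}^k). \tag{2.11}$$

If $s\ge v_{i-1}^k$, then $L_k(s)\ge L_k(v^k_{i-1})$, so $N_i^k(s)$ is at least the right-hand side of (2.11). If $s<v_{i-1}^k$, then $i\ge2$, and minimality of $v_{i-1}^k$ for $M^k_{i-1}$ gives
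$$M_i^k(s)\ge M_i^k(v_{i-1}^k)+D(v_{i-1}^k-s).$$
Adding $L_k(s)\ge L_k(v_{i-1}^k)-D(v_{i-1}^k-s)$ completes the proof of (2.11).

Moreover, $\min M_i^k=M_i^k(v_i^k)\ge\min N_i^{k-1}+\tilde j(v_i^k)$. Summing over $i$ and using $L_k(v_m^k)\le DW$, we find
$$\sum_{i=1}^m\big(\min N_i^k-\min N_i^{k-1}\big)\ge\sum_{i=1}^m\ell_k(v_i^k)-DW.$$
Now sum over $k$. Since $\min N_i^{m^2}\le m^2\min\bar\ell$ and $\min N_i^0=-iDW\ge-mDW$, division by $m^3$ gives (2.10). □

*Proof of Theorem 2.6.* By Lemma 2.8,
$$\Phi(v)-\Phi(v^*)\ge\int_\Omega\int_{v^*}^vp\,\mathrm ds\,\mathrm dx\quad\text{for all }v\in[v_-,v_+]$$
whenever $p=p_{\mathcal C}$ and $v^*\in\mathcal C$. The inequality extends to all $p\in\mathcal P(v^*)$. Hence (2.9) implies that $v^*$ minimizes $F$ on $[v_-,v_+]$, and it is globally optimal by Lemma 2.4.

Conversely, let $v^*$ be globally optimal. Then $v^*\in[v_-,v_+]$. Denote the left-hand side of (2.9) by $\mathcal H_p(x,s)$.

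Lemmas 2.8 and 2.9 apply equally to the intervals $[v_-,v^*]$ and $[v^*,v_+]$, whose constants (2.7) are at most $\Lambda$. On each of them run (S1) and (S2) with $p_k=p_{\mathcal C^k}$, and let $\bar p$ be the mean of the $p_k$. By the equality case of Lemma 2.8, we have
$$\int_\Omega\ell_k(v_i^k)=F(v_i^k)-c\quad\text{and}\quad\int_\Omega\bar\ell(v^*)=F(v^*)-c,$$
where $c$ is the value of $\Phi$ at the lower endpoint. Since $F(v_i^k)\ge F(v^*)$, integration of (2.10) yields
$$\int_\Omega\min_s\mathcal H_{\bar p}(x,s)\,\mathrm dx\ge-2\Lambda/m,$$
the minimum being taken over the respective subinterval.

Joining the $k$-th chains of the two runs gives a chain through $v^*$. So the two functions $\bar p$ together define an element $p^{(m)}\in\mathcal P(v^*)$. Both minima are nonpositive, and therefore
$$\Theta(p^{(m)})\ge-4\Lambda/m,\qquad\text{where }\ \Theta(p)=\int_\Omega\min_{v_-\le s\le v_+}\mathcal H_p(x,s)\,\mathrm dx.$$
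The functional $\Theta$ is concave and Lipschitz continuous on $L^1(Q)$. It thus attains its maximum on the weakly compact set $\mathcal P(v^*)$, and this maximum is nonnegative. Since the integrand of $\Theta$ is nonpositive, it vanishes almost everywhere at a maximizer. This is (2.9). □

## 3. Uniqueness and quadratic growth along a family of problems

For $t\in\mathbb R$ consider the cost
$$J_t(y,u)=J(y,u)-t\int_\Omega(u+\kappa y)\,\mathrm dx,$$
whose reduced functional is $F_t(v)=F(v)-t\int_\Omega v$.

Under Assumption 2 this adds a linear control cost. Under Assumption 1, $J_t$ is, up to a constant, the functional (1.1) with the data
$$u_d+t/\alpha\quad\text{and}\quad y_d+t\kappa(\delta A+\gamma)^{-1}1 .$$
These data have the same $\xi$, so the assumption is preserved.

**Theorem 3.1.** *Let Assumption 1 or 2 hold, and let $(y_t,u_t)$ be any global solution for the cost $J_t$.*

(i) *If $s<t$, then $u_s+\kappa y_s\le u_t+\kappa y_t$ and $y_s\le y_t$. The global solution is unique for all but countably many $t$.*

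(ii) *For each bounded interval $I$ there is a constant $C_I$ such that, for every $\beta>0$, the inequality*
$$J_t(y,u)\ge J_t(y_t,u_t)+\beta\|u-u_t\|_{L^1}^2\quad\text{for all admissible }(y,u) \tag{3.1}$$
*holds for all $t\in I$ outside a set of measure at most $C_I\beta$. In particular, for almost every $t$ it holds with some $\beta>0$.*

*Proof.* Let $v_t=u_t+\kappa y_t$. For $s<t$, optimality and (2.4) give
$$0\le F_s(v_s\wedge v_t)-F_s(v_s)+F_t(v_s\vee v_t)-F_t(v_t)\le(s-t)\int_\Omega(v_s-v_t)^+ .$$
Hence $v_s\le v_t$, and $y_s\le y_t$ by Lemma 2.1 (iv). In particular $q(t)=\int_\Omega v_t$ is nondecreasing. Every minimizer of $F_t$ lies between $v_{t-\epsilon}$ and $v_{t+\epsilon}$ for all $\epsilon>0$. It is therefore unique wherever $q$ is continuous. This proves (i).

Next we note that $|q(s)-q(t)|\le C(1+|s-t|)$. Under Assumption 2, $q$ is bounded. Under Assumption 1, the upper bound $v_+$ for $F_t$ depends Lipschitz continuously on $t$, and $v_+-v_-$ is bounded independently of $t$ by (2.5). Put
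$$\mathcal M(t)=\sup_{s\ne t}\frac{|q(s)-q(t)|}{|s-t|}.$$
The quotients with $|s-t|\ge1$ are bounded. For $t\in I$, the others are controlled by the Hardy–Littlewood maximal function of the measure $\mathrm dq$, restricted to a bounded interval. The weak type inequality gives
$$\operatorname{meas}\{t\in I:\mathcal M(t)>r\}\le C_I'/r\quad\text{for all }r>0. \tag{3.2}$$

Let $\mathcal M(t)\le r$. The function $f(s)=\min F_s$ is concave with supergradient $-q(s)$. Therefore $f(s)\ge f(t)-q(t)(s-t)-\frac r2(s-t)^2$. For admissible $v$ and all $s$ it follows that
$$F_t(v)=F_s(v)+(s-t)\int_\Omega v\ge f(t)+(s-t)\int_\Omega(v-v_t)-\frac r2(s-t)^2.$$
Maximizing over $s$ yields
$$F_t(v)-f(t)\ge\frac1{2r}\Big(\int_\Omega(v-v_t)\Big)^2.$$
This controls only the mean of $v-v_t$. Applied to $v\vee v_t$ and $v\wedge v_t$, however, it combines with (2.4) to give
$$F_t(v)-f(t)\ge\frac1{2r}\Big(\|(v-v_t)^+\|_{L^1}^2+\|(v-v_t)^-\|_{L^1}^2\Big)\ge\frac1{4r}\|v-v_t\|_{L^1}^2 .$$

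By Lemma 2.1 (iv), $\|u-u_t\|_{L^1}\le c\,\|v-v_t\|_{L^1}$ with $c=1+\|\kappa R_\kappa1\|_{L^\infty}$. In the continuous setting $c\le2$. Choosing $r=1/(4c^2\beta)$ in (3.2) proves (ii). □

**Remark 3.2.** The norm in (3.1) is weaker than the $L^2$-norm in the local estimates of [5,10], and we do not claim $L^2$-growth. On the other hand, (3.1) is global. Every control whose cost is within $\varepsilon$ of the minimum lies within $\sqrt{\varepsilon/\beta}$ of $u_t$ in $L^1(\Omega)$.

## 4. A global method: convergence and sharpness of the assumptions

### 4.1. Convergence

Step (S1) consists of independent scalar minimizations. It remains to replace the integral in (2.8) by a finite rule. For $\omega\in\{1/m,2/m,\dots,1\}$ let
$$p_k^\omega(x,s)=P\big((1-\omega)v_{i-1}^k+\omega v_i^k\big)(x)\quad\text{if }v^k_{i-1}(x)<s\le v_i^k(x),\quad i=1,\dots,m+1,$$
and let $\hat p_k$ be the mean of these $m$ functions. We consider two versions of (S2).

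- **(D)** Take $p_k=\hat p_k$. At the end, return the $v_i^k$, $1\le i\le m$, with the smallest cost.
- **(R)** Take $p_k=p_k^\omega$, where $\omega$ is drawn uniformly and independently in each step. At the end, return $v_i^k$ for a uniformly drawn pair $(k,i)$ with $1\le i\le m$.

The output is denoted by $\hat v$, and the associated control is $\hat u=\hat v-\kappa Y_\kappa(\hat v)$. We count evaluations of $P$, and we assume that these and the scalar minimizations are exact.

**Theorem 4.1.** *Let Assumption 1 or 2 hold, and let $\Lambda$ be given by (2.7). Apart from the computation of $v_\pm$ and $P(v_\pm)$, the following holds.*

(i) *Version (D) uses $m^3(m+1)$ evaluations of $P$. The number $\underline F=\Phi(v_-)+\int_\Omega\min_s\bar\ell\,\mathrm dx$ satisfies*
$$\underline F\le\min F\le F(\hat v)\le\underline F+3\Lambda/m .$$

(ii) *Version (R) uses $m^2(m+1)$ evaluations of $P$, and*
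$$\mathbb E\,F(\hat v)\le\min F+3\Lambda/m .$$

*Proof.* The integrand in (2.8) is nonincreasing in $\omega$ and varies by at most $D$. The right endpoint rule therefore satisfies $0\le p_{\mathcal C^k}-\hat p_k\le D/m$. Let $\hat\ell_k$ be formed with $\hat p_k$ as in (S2). Lemma 2.8 gives
$$\Phi(v_-)+\int_\Omega\hat\ell_k(v)\le F(v)\quad\text{for all }v\in[v_-,v_+], \tag{4.1}$$
$$\Phi(v_-)+\int_\Omega\hat\ell_k(v_i^k)\ge F(v_i^k)-\Lambda/m. \tag{4.2}$$

In version (D), $\ell_k=\hat\ell_k$. Averaging (4.1) over $k$ shows $\underline F\le\min F$. Averaging (4.2) over $k$ and $i$, and integrating (2.10), shows $F(\hat v)\le\underline F+3\Lambda/m$.

In version (R), the chain $\mathcal C^k$ is determined by the earlier draws. The conditional expectation of $\ell_k$ given those draws is $\hat\ell_k$. Fix a global minimizer $v^*$, and bound the minimum in (2.10) by $\bar\ell(v^*)$. Integrating and taking expectations, we get
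$$\frac1{m^3}\sum_{k,i}\mathbb E\int_\Omega\hat\ell_k(v_i^k)\le\frac1{m^2}\sum_k\mathbb E\int_\Omega\hat\ell_k(v^*)+\frac{2\Lambda}m .$$
The assertion follows from (4.1) and (4.2). □

Combined with Theorem 3.1, this gives $\mathbb E\|\hat u-u_t\|_{L^1}^2=O(1/m)$ when the method is applied to $J_t$, for almost every $t$.

### 4.2. Sharpness of Assumption 1

Consider the discrete setting with the cost (1.1) and fixed $\alpha,\gamma,\delta$. Let $\psi=0$, let the entries of $u_d$ and $y_d$ be bounded by a fixed constant, and let the spectrum of $A$ lie in $[\frac12,2]$. We call such problems *normalized*.

Under Assumption 1, a normalized problem has $\Lambda\le C|\Omega|$. By Theorem 4.1 (i), its optimal value can be found up to $c|\Omega|^{-2}$ with a number of solves that is polynomial in $|\Omega|$, for any fixed $c>0$. This contrasts with the following result.

**Theorem 4.2.** *Fix rational $\alpha>0$ and $\gamma,\delta\ge0$ with $\gamma+\delta>0$. For a suitable bound on the data and a suitable $c>0$, the following holds.*

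(i) *If no sign condition is imposed, it is NP-hard to approximate the optimal value of normalized problems within $c|\Omega|^{-2}$.*

(ii) *If $\delta^2<4\alpha\gamma$, this remains true under the restrictions $u_d\ge0$, $y_d\le0$ and $Ay_d\le0$.*

When (1.2) holds, the restrictions in (ii) make every term of (1.4) nonnegative. So for these data (1.2) is exactly the dividing line.

*Proof.* We reduce from the computation of the independence number $\iota$ of a cubic graph with $\nu$ vertices, which is NP-hard ([7], problem GT20). Each vertex will be a node with two almost equally good states. Each edge will be a small block that penalizes the simultaneous detachment of its two vertices from the obstacle. Constants are independent of the graph, and scalars stand for constant vectors where appropriate.

*Step 1: construction.* Let $N$ be a fixed rational Stieltjes matrix with $\|N-I\|\le\frac14$. It has two marked indices, which either coincide or are exchanged by a symmetry of $N$. Let $\mathbf N$ be block diagonal, with one copy of $N$ per edge. Let $B$ be the $0$–$1$ matrix that links the two marked indices of each copy to the two vertices of its edge. Put
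$$\rho=\alpha+\gamma+\delta,\qquad\bar s=\sqrt{\alpha/\rho},\qquad d=\frac{\alpha+\rho\bar s}{\gamma+\delta}.$$
With constants $h,L$ to be chosen, and small $\epsilon>0$, define
$$A=\begin{pmatrix}I&-\epsilon B^T\\-\epsilon B&\mathbf N\end{pmatrix},\qquad u_d=\begin{pmatrix}1+h\epsilon^2\\0\end{pmatrix},\qquad y_d=-\begin{pmatrix}d\\\epsilon L\end{pmatrix}.$$

The admissible pairs are $y=-(s,\epsilon x)$ and $u=Ay+(\lambda,\epsilon\mu)$, where $s,x,\lambda,\mu\ge0$ and $s^T\lambda=x^T\mu=0$. With $r=s+1-\lambda$, substitution gives $J=J_0+\epsilon^2J_1+\epsilon^4J_2$, where
$$\begin{aligned}J_0&=\tfrac{\gamma+\delta}2|s-d|^2+\tfrac\alpha2|r|^2,\qquad J_2=\tfrac\alpha2|h-B^Tx|^2,\\
J_1&=\alpha r^T(h-B^Tx)+\tfrac12(x-L)^T(\delta\mathbf N+\gamma)(x-L)-\delta(x-L)^TB(s-d)+\tfrac\alpha2|\mathbf Nx-Bs-\mu|^2.\end{aligned}$$

*Step 2: expansion of the optimal value.* Let $J_0^*=\nu(\gamma+\delta)d^2/2$. A vertex contributes $\frac\alpha2r_i^2$ to $J_0-J_0^*$ if $s_i=0$, and $\frac\rho2(s_i-\bar s)^2$ if $\lambda_i=0$. Hence $J_0-J_0^*\ge c\Delta^2$, where $\Delta$ is the distance of $(s,r)$ to the set
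$$\Sigma=\{(\bar s\sigma,(1+\bar s)\sigma):\sigma\in\{0,1\}^\nu\}.$$
Young's inequality gives $J_1\ge c(|x|^2+|\mu|^2)-C(\nu+\Delta^2)$, and clearly $\min J\le J_0^*+C\epsilon^2\nu$. For small $\epsilon$, a minimizer therefore satisfies $\Delta^2\le C\epsilon^2\nu$ and $|x|^2+|\mu|^2\le C\nu$. Moving $(s,r)$ to the nearest point of $\Sigma$ changes $J_1$ by $O(\epsilon\nu)$.

Let $J_1^*(\sigma)$ be the minimum of $J_1$ over complementary $(x,\mu)$ at the point of $\Sigma$ given by $\sigma$. The corresponding minimizers are admissible and have $J_2\le C\nu$. We conclude that
$$\min J=J_0^*+\epsilon^2\min_\sigma J_1^*(\sigma)+O(\epsilon^3\nu). \tag{4.3}$$

The minimization defining $J_1^*$ splits over the edges. Apart from the term $\alpha(1+\bar s)h\sum\sigma_i$, each edge $\{i,j\}$ contributes a symmetric function
$$c_0+c_1(\sigma_i+\sigma_j)+c_2\sigma_i\sigma_j,$$
whose coefficients do not depend on $h$.

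Suppose that $c_2>0$, and choose $h$ such that $3c_1+\alpha(1+\bar s)h=-c_2/2$. Removing an endpoint of an edge from the set $\{\sigma=1\}$ lowers $J_1^*$ whenever both endpoints belong to it. So the minimizers are independent sets, and
$$\min_\sigma J_1^*(\sigma)=\tfrac32c_0\nu-\tfrac12c_2\iota.$$
Take $\epsilon=c'/\nu$ with a small rational $c'$. Rounding $u_d$ and $y_d$ to rational vectors within $\epsilon^3$ per entry preserves (4.3). An approximation of $\min J$ within $c_2\epsilon^2/8$ then determines $\iota$. It remains to choose $N$ and $L$ with $c_2>0$.

*Step 3: proof of (i).* Take the $1\times1$ matrix $N=1$ and a sufficiently negative $L$. On the branch $\mu=0$, the edge functional increases in $x\ge0$. On the branch $x=0$, it increases in $\mu\ge0$. Its minimizer is thus $x=\mu=0$. The only mixed term comes from $\frac\alpha2(s_i+s_j)^2$, so $c_2=\alpha\bar s^2>0$.

*Step 4: proof of (ii).* Consider
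$$\varphi(z)=\frac{\big(\alpha\bar sz+\delta\bar s+\alpha(1+\bar s)\big)^2}{\alpha z^2+\delta z+\gamma}.$$
Since $\delta^2<4\alpha\gamma$, this function has two non-real poles and no real one. The series $\varphi(1-z)=\sum\varphi_kz^k$ therefore has a finite radius of convergence, but no singularity on the positive axis. By Pringsheim's theorem, $\varphi_k<0$ for some $k\ge1$.

Let $T$ be the adjacency matrix of a path with nodes $0,\dots,k$. Mark its two ends, and put $N=I-\theta T$ with small rational $\theta>0$. Then
$$\varphi(N)_{0k}=\varphi_k\theta^k+O(\theta^{k+1})<0 .$$

Divide $(x,\mu)$ by $L$ and the edge functional by $L^2$. As $\theta\to0$ and $L\to\infty$, the result converges locally uniformly, and with uniform coercivity, to
$$\tfrac{\gamma+\delta}2|x-1|^2+\tfrac\alpha2|x-\mu|^2 .$$
Under complementarity, this limit has the unique minimizer $x=(\gamma+\delta)/\rho$, $\mu=0$. We can thus fix $\theta$ and $L$ such that, for all four values of $(\sigma_i,\sigma_j)$, the minimizer on an edge has $x>0$ and $\mu=0$.

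That minimizer is then the unconstrained minimizer of a quadratic function of $x$ with Hessian $\alpha N^2+\delta N+\gamma$. The part of this function that couples $x$ and $\sigma$ is
$$-x^T\big(\alpha\bar sN+\delta\bar s+\alpha(1+\bar s)\big)(\sigma_ie_0+\sigma_je_k).$$
Since $k\ge1$, the terms without $x$ contain no product $\sigma_i\sigma_j$. Eliminating $x$ gives $c_2=-\varphi(N)_{0k}>0$.

Finally, $u_d\ge0$ and $y_d<0$ for small $\epsilon$. The vector
$$-Ay_d=\big(d-3\epsilon^2L,\ \epsilon(L\mathbf N1-dB1)\big)$$
is positive if $L$ is large and $\epsilon$ is small. These signs persist after rounding. □

Theorem 4.2 concerns the discrete setting only, and we do not prove a hardness result for a fixed differential operator. It also leaves room for tractable subclasses outside (1.2), defined by further restrictions on the data, as the convex cases of [5,12] show.
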